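# The Optimal Truncation of the Hypergeometric Series of a Positive Semidefinite Matrix Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many terms of degree at most $m$ in the Jack expansion of ${}_pF_q^{(\alpha)}(X)$ are needed to capture a fixed fraction of the sum of their absolute values. For every $\alpha>0$, every $p$ and $q$, and positive semidefinite $X$, if the dominant partitions have a limit shape $f$, the number is $\exp\big(\sqrt m\int\sigma_\alpha(f')+o(\sqrt m)\big)$, where the function $\sigma_\alpha$ depends on $\alpha$ only. One special case is the Vershik–Kerov entropy conjecture for the Jack–Plancherel measure with arbitrary $\alpha$.

## 1. Introduction

The hypergeometric function of a matrix argument is usually evaluated by summing its series. Koev and Edelman [KE] showed how to obtain each term cheaply from earlier ones. They sum over all partitions of size at most $m$, of which there are $\exp\big((\pi\sqrt{2/3}+o(1))\sqrt m\big)$. They leave open the problem of finding the best truncation, doubt that it has a uniform answer for all $\alpha$, $p$ and $q$, and suggest keeping only the partitions contained in a chosen partition $\lambda$.

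In this paper we solve that problem to leading order in the exponent, for positive semidefinite arguments and fixed relative accuracy.

Fix $\alpha>0$. The box $(i,j)$ of a partition $\kappa$ has *content* $c(i,j)=\alpha(j-1)-(i-1)$. Put
$$(a)_\kappa=\prod_{s\in\kappa}\Big(a+\frac{c(s)}\alpha\Big),\qquad j_\kappa=\prod_{s\in\kappa}\big(\alpha\,\mathrm{arm}(s)+\mathrm{leg}(s)+1\big)\big(\alpha\,\mathrm{arm}(s)+\mathrm{leg}(s)+\alpha\big).$$
With $J_\kappa$ denoting the Jack function, the series is
$${}_pF_q^{(\alpha)}(a_{1:p};b_{1:q};X)=\sum_\kappa T_\kappa,\qquad T_\kappa=\frac{(a_1)_\kappa\cdots(a_p)_\kappa}{(b_1)_\kappa\cdots(b_q)_\kappa}\cdot\frac{\alpha^{|\kappa|}J_\kappa(X)}{j_\kappa},$$
where $X$ is $n\times n$ and $T_\kappa=0$ if $\kappa$ has more than $n$ parts. An *instance* consists of $n$, a positive semidefinite $X$, and complex parameters for which the terms are defined. We keep $\alpha,p,q$ fixed and let the instance depend arbitrarily on $m$. Write
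$$P_m(\kappa)=|T_\kappa|\Big/\sum_{|\mu|\le m}|T_\mu|,\qquad|\kappa|\le m.\tag{1.1}$$

For $0<\varepsilon<1$, let $N_\varepsilon$ be the least size of a set of partitions of $P_m$-mass at least $1-\varepsilon$. When the terms are nonnegative, this is the least number of terms that gives relative error at most $\varepsilon$. The recurrences in [KE] compute a term from those of its subpartitions, so we also consider the minimum $N_\varepsilon^\downarrow$ over sets closed under taking subpartitions.

The answer depends on the shape of the dominant partitions. For $x\in\mathbb Z$, let $h_x$ be $x_+=\max(x,0)$ plus the number of boxes of $\kappa$ with $j-i=x$. The *shape* of $\kappa$ is $f_\kappa(u)=h_{u\sqrt m}/\sqrt m$, interpolated linearly. Shapes lie in the set
$$\mathcal F=\Big\{f\text{ Lipschitz}:\ 0\le f'\le1,\ f\ge u_+,\ \int(f-u_+)\,du\le1\Big\},$$
which is compact in the uniform norm. Hence, for $\kappa$ drawn from $P_m$, the shapes always converge in distribution along a subsequence. Our theorems also hold along subsequences.

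Let $\mathrm H(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$.

**Theorem 1.1.** *There is an upper semicontinuous function $\sigma_\alpha$ on $[0,1]$, depending only on $\alpha$, with $\sigma_\alpha(0)=\sigma_\alpha(1)=0$ and $0<\sigma_\alpha<\mathrm H$ on $(0,1)$, that has the following property. For any sequence of instances, if $\kappa$ is drawn from $P_m$ and $f_\kappa$ converges in distribution to a possibly random $f$, then*
$$-\frac{\log P_m(\kappa)}{\sqrt m}\longrightarrow\int_{\mathbb R}\sigma_\alpha(f'(u))\,du\quad\text{in distribution.}$$

**Theorem 1.2.** *Fix $0<\varepsilon<1$. In (i) and (ii), assume that $f_\kappa$ converges in probability to a nonrandom $f$, and let $\hat f$ be its greatest convex minorant.*

*(i) $m^{-1/2}\log N_\varepsilon\to\int\sigma_\alpha(f')$.*

*(ii) $m^{-1/2}\log N^\downarrow_\varepsilon\to\int\mathrm H(\hat f')$. This rate is attained by sets of the form $\{\kappa\subseteq\lambda,\ |\kappa|\le m\}$.*

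*(iii) There is $c=c(\alpha,p,q,\varepsilon)<\pi\sqrt{2/3}$ such that $N_\varepsilon\le e^{c\sqrt m}$ for all large $m$ and all instances.*

Thus the truncation suggested in [KE] is asymptotically the best one that is closed under taking subpartitions. The next example shows that other truncations can be better by a power, and that no truncation removes the growth $e^{c\sqrt m}$. Define
$$I_\alpha[g]=\frac{2\pi}{\sqrt\alpha}\int_0^1g\Big(\frac{1-t}{1-t+\alpha t}\Big)(1-t+\alpha t)\sin\pi t\,dt.$$

**Corollary 1.3.** *Consider the positive series ${}_0F_1^{(\alpha)}(m/\alpha;\,yI_m)$ with $y=(m-m^{2/3})/\alpha$. Its terms of degree greater than $m$ form a vanishing fraction of the sum, and*
$$\frac{\log N_\varepsilon}{\sqrt m}\to I_\alpha[\sigma_\alpha],\qquad\frac{\log N^\downarrow_\varepsilon}{\sqrt m}\to I_\alpha[\mathrm H],\qquad0<I_\alpha[\sigma_\alpha]<I_\alpha[\mathrm H]<\pi\sqrt{2/3}.$$
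*Moreover, under the Jack–Plancherel measure $\alpha^mm!/j_\kappa$ on partitions of $m$,*
$$-m^{-1/2}\log(\alpha^mm!/j_\kappa)\to I_\alpha[\sigma_\alpha]\quad\text{in probability.}$$

For comparison, $\pi\sqrt{2/3}\approx2.565$, $I_1[\mathrm H]=\frac4\pi\mathrm{Si}(\pi)\approx2.358$, and $I_2[\mathrm H]\approx2.306$.

These results count terms, so they do not restrict methods that avoid the series. They are informative when $n$ is at least of order $\sqrt m$. For $n=o(\sqrt m)$ the limits in Theorem 1.2 are zero. We identify $\sigma_\alpha$ as the entropy of a uniquely characterized stationary process, but we have no closed formula for it.

Section 2 reviews earlier work, and Section 3 reduces the series to one inequality. Section 4 studies that inequality for stationary sequences, and Section 5 applies the results to partitions. The theorems are proved in Section 6. Section 7 lists open problems.

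## 2. Previous Results

Vershik and Kerov [VK] showed that the Plancherel probability of a typical partition of $m$ lies between two exponentials in $-\sqrt m$. They conjectured that the exponent has a limit, and Bufetov [Bu] proved this. His theorem is the case $\alpha=1$ of the last statement of Corollary 1.3. Mkrtchyan [Mk] treated the Schur–Weyl measures, which correspond to the terms of one degree in ${}_0F_0^{(1)}(I_n)$.

These are the closest results to ours. Both concern $\alpha=1$ and a scalar matrix, and both use determinantal correlation functions. The analogous theorem for continuous $\beta$-ensembles is in [BMSS].

For general $\alpha$ and $X$ we do not have determinantal formulas, and we do not attempt to find the asymptotics of $J_\kappa(X)$. We use only the following inequality.

**Theorem 2.1** (McSwiggen and Sahi [MS, Thm. 2.5]). *Let $\kappa,\mu$ have the same size and at most $n$ parts, and let $\kappa$ dominate $\mu$. Then $J_\kappa(X)/J_\kappa(I_n)\ge J_\mu(X)/J_\mu(I_n)\ge0$ for all positive semidefinite $X$.*

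Several of our techniques are borrowed:

- The function $Y$ and Lemma 3.1 go back to Kerov [Ke].
- The passage from area-preserving moves to single moves follows the theory of canonical Gibbs measures [Ge].
- Lemma 4.3 uses a discrete loop equation of Nekrasov type [BGG], in the way that continuous loop equations are used in [BMP].
- Theorem 4.1 adapts the coupling methods of Liggett [Li] and of Funaki and Spohn [FS].
- Section 5 follows the one-block and two-block scheme of [GPV].
- Counting subpartitions through a convex minorant is as in Corwin and Parekh [CP].

## 3. Our Approach

Theorem 2.1 gives a one-sided bound on the change of a term when one box is moved. We show that, locally along the boundary of a typical partition, this bound must be an asymptotic equality. The equality determines the local statistics of the boundary from its slope, and $\sigma_\alpha$ is the entropy of those statistics.

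The letter $C$ denotes positive constants that may change from line to line.

### 3.1. Adding a Box

Let $\Omega=\{0,1\}^{\mathbb Z}$ be the space of *words*, with shifts $(\tau_z\omega)_x=\omega_{x+z}$. A word has integer *heights* $h_x$ and real *positions* $c_x$, each defined up to a constant by
$$h_{x+1}-h_x=\omega_x,\qquad c_{x+1}-c_x=1+(\alpha-1)\omega_x.$$
The interval $[c_x,c_{x+1}]$ is called a 0-tile or a 1-tile according to $\omega_x$. We identify a partition with the word of its height function from Section 1, and take $c_x=x+(\alpha-1)h_x$.

A site $x$ is *addable* if $\omega_{x-1}\omega_x=01$ and *removable* if $\omega_{x-1}\omega_x=10$. The *flip* $\omega^x$ exchanges these two letters. Flipping an addable site adds $1$ to $h_x$ and $\alpha-1$ to $c_x$, and changes no other height or position. For a partition it adds a box of content $c_x$.

Let $\xi$ be the indicator function of the 0-tiles. For a nonconstant word define, up to a positive factor,
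$$Y(z)=\exp\int\xi(t)\Big(\frac1{t-z}-\frac t{1+t^2}\Big)dt.$$
This function maps the upper half-plane into itself. It is meromorphic, with simple zeros at the addable positions and simple poles at the removable ones. Put
$$r_x=\operatorname{Res}_{c_x}(1/Y),\qquad d_x=-\operatorname{Res}_{c_x}Y,\qquad v_x=r_x-d_x.$$
Then $r_x>0$ at addable sites, $d_x>0$ at removable sites, and these numbers vanish elsewhere. The Herglotz representation gives
$$\operatorname{Im}Y(t+i\eta)=\sum_x\frac{\eta\,d_x}{(t-c_x)^2+\eta^2}+C'\eta,\qquad\operatorname{Im}\frac{-1}{Y(t+i\eta)}=\sum_x\frac{\eta\,r_x}{(t-c_x)^2+\eta^2}+C''\eta,\tag{3.1}$$
with $C',C''\ge0$. The Schwarz–Pick lemma gives
$$|Y'(z)/Y(z)|\le1/\operatorname{Im}z.\tag{3.2}$$

We always choose the positive factors consistently under flips, so that for addable $x$
$$Y_{\omega^x}(z)=\frac{Y_\omega(z)}{R(z-c_x)},\qquad R(w)=\frac{w(w-\alpha+1)}{(w+1)(w-\alpha)}=1+\frac\alpha{(w+1)(w-\alpha)}.\tag{3.3}$$
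For $|y-x|\ge2$ and $R=R(c_y-c_x)$, it follows that
$$r_y(\omega^x)=R\,r_y(\omega),\qquad d_y(\omega^x)=d_y(\omega)/R,\qquad C^{-1}\le(x-y)^2(R-1)\le C.\tag{3.4}$$
For $|y-x|=1$ we have $r_y(\omega)=0=d_y(\omega^x)$. So raising one height increases all other $r_y$ and decreases all other $d_y$.

For a partition we take $Y(z)=z/\prod_{s\in\kappa}R(z-c(s))=z-\alpha|\kappa|/z+\cdots$. Then $C'=1$, $C''=0$, and
$$\sum_xr_x=1,\qquad\sum_xd_x=\alpha|\kappa|.\tag{3.5}$$

**Lemma 3.1.** *If $x$ is addable for $\kappa$, then $j_\kappa/j_{\kappa^x}=r_x(\kappa)/d_x(\kappa^x)$.*

*Proof.* Boxes correspond to pairs of a 1-tile $[s,s+\alpha]$ and a 0-tile $[t,t+1]$ to its right. Such a pair contributes $(t-s)(t+1-s-\alpha)$ to $j_\kappa$. Put $c=c_x$. Then $Y_\kappa(z)=(z-c)B(z)$, where
$$B(z)=\prod_{\text{1-tiles left of }c}\frac{z-s}{z-s-\alpha}\prod_{\text{0-tiles right of }c}\frac{z-t-1}{z-t}.$$
The flip moves one 0-tile right by $\alpha$, moves one 1-tile left by $1$, and creates a pair contributing $\alpha$. Hence $j_{\kappa^x}/j_\kappa=\alpha B(c)B(c+\alpha-1)$. Finally, $r_x(\kappa)=1/B(c)$, and (3.3) gives $d_x(\kappa^x)=\alpha B(c+\alpha-1)$. ∎

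### 3.2. Moving a Box

For $|x-y|\ge2$, let $\Omega_{xy}$ be the set of words with $x$ removable and $y$ addable, and let $\omega^{xy}$ be the result of both flips. Put
$$\beta_{xy}(\omega)=\frac{d_x(\omega)}{r_x(\omega^x)}\cdot\frac{r_y(\omega^x)}{d_y(\omega^{xy})}.$$
This does not depend on the positive factor in $Y$. It is continuous and positive on the compact open set $\Omega_{xy}$. For a partition it equals $j_\kappa/j_{\kappa^{xy}}$.

Call a sequence of probability measures $P_m$ on $\{|\kappa|\le m\}$ *admissible* if
$$P_m(\kappa)=\frac{V_m(\kappa)}{j_\kappa}\prod_{s\in\kappa}|\psi_m(c(s))|.$$
Here $V_m\ge0$ is nondecreasing in the dominance order on partitions of each size, and $\psi_m$ is a rational function with a bounded number of zeros and poles. We set $P_m=0$ where $V_m=0$.

The measures (1.1) are admissible, by Theorem 2.1 and the identity $J_\kappa(I_n)=\prod_s(n+c(s))$ [St, Thm. 5.4]. So are their restrictions to one degree, after normalization, and the analogous measures for two positive semidefinite matrix arguments. We prove Theorem 1.1 for every admissible sequence.

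Let $Z_m$ be the set of real parts of the zeros and poles of $\psi_m$. For $x<y$, the partition $\kappa^{xy}$ dominates $\kappa$. Therefore
$$P_m(\kappa^{xy})\ \ge\ \beta_{xy}(\kappa)\,P_m(\kappa)\,e^{-C|I|/\operatorname{dist}(I,Z_m)}\qquad(x<y,\ \kappa\in\Omega_{xy}),\tag{3.6}$$
where $I$ is the interval between the contents of the removed box and the added box. This is the only property of $P_m$ that we use.

## 4. Stationary Words

Call a shift-invariant probability measure $\nu$ on $\Omega$ *sub-balanced* if
$$\int_{\Omega_{xy}}\beta_{xy}(\omega)F(\omega^{xy})\,d\nu\le\int F\,d\nu\qquad\text{for all }y\ge x+2\text{ and all Borel }F\ge0.\tag{4.1}$$
It suffices to test continuous $F$, so the property is preserved by weak limits. It also passes to almost every ergodic component. Indeed, the component of $\omega$ is determined by its pattern frequencies, which flips do not change, and we may multiply $F$ by any nonnegative function of these.

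The following theorem is the tool that will define $\sigma_\alpha$.

**Theorem 4.1.** *For each $\rho\in[0,1]$ there is at most one ergodic sub-balanced measure with density $E\omega_0=\rho$.*

For $\rho=0,1$ this is trivial. In the rest of this section $0<\rho<1$ and $\nu$ is such a measure. Put
$$\ell=1-\rho+\alpha\rho,\qquad\phi=\pi(1-\rho)/\ell,\qquad\bar r=\ell\sin\phi/\pi.$$
We also use the associated stationary tiling of the real line. It is obtained by biasing $\nu$ by the length of tile $0$ and placing the origin uniformly in that tile. Its expectation $\hat E$ satisfies Campbell's formula
$$\hat E\sum_xG(\tau_x\omega,c_x)=\ell^{-1}\int EG(\omega,t)\,dt.$$

### 4.1. From Inequality to Equality

**Lemma 4.2.** *Almost surely $Y$ can be normalized so that $Y(i\eta)\to e^{i\phi}$ as $\eta\to\infty$. With this normalization $Er_0=Ed_0=\bar r$, and for all $F\ge0$,*
$$E[r_x(\omega)F(\omega^x)]=E[d_x(\omega)F(\omega)].\tag{4.2}$$

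*Proof.* The quantity $\log|Y(iT)/Y(i)|$ is the integral of $\xi$ against $t/(t^2+T^2)-t/(t^2+1)$. The Fourier transform of this kernel is $-i\pi\operatorname{sgn}(s)(e^{-T|s|}-e^{-|s|})$, which is bounded and converges pointwise as $T\to\infty$. By the spectral theorem for the stationary process $\xi$, the quantity converges in $L^2$. It therefore converges almost surely along some sequence $T_k$.

Normalize $Y$ by $|Y(iT_k)|\to1$. By (3.2) and (3.3), this is consistent with shifts and flips. By the ergodic theorem, $\arg Y(i\eta)\to\phi$. Also by the ergodic theorem, the two sums in (3.1) at $t=0$ tend to $\pi Ed_0/\ell$ and $\pi Er_0/\ell$, which lie in $(0,\infty]$.

The left-hand sides of (3.1) have product $\sin^2\arg Y$ and ratio $|Y|^2$. Hence $C'=C''=0$ and both limits equal $\sin\phi$. This proves the first two claims.

Applying (4.1) to $F(\omega)=d_y(\omega)(r_xG)(\omega^y)$ gives
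$$E[d_x(\omega)(r_yG)(\omega^x)]\le E[d_y(\omega)(r_xG)(\omega^y)]\qquad(y\ge x+2).$$
Take $G(\omega)=g(\omega)\big(1-(r_0(\omega)+d_0(\omega^0))/M\big)_+$, where $g\ge0$ depends on finitely many letters. Both $r_0G$ and $d_0(\omega)G(\omega^0)$ are bounded. By (3.4), a flip at distance $k$ from the origin changes $r_0G$ by $O(k^{-2})$ for large $k$. A flip at the origin changes $r_{\pm k}$ by a factor $1+O(k^{-2})$.

Set $x=0$ and average over $y\to+\infty$. The $L^1$ ergodic theorem gives
$$\bar r\,E[d_0G(\omega^0)]\le\bar r\,E[r_0G].$$
Setting $y=0$ and averaging over $x\to-\infty$ gives the opposite inequality. Let $M\to\infty$. Then $E[d_0g(\omega^0)]=E[r_0g]$ for all such $g$, which implies (4.2). ∎

By (4.2), equality holds in (4.1) for $F$ supported on $\Omega_{yx}$.

### 4.2. Fluctuations

Fix $\gamma=1/10$ and put
$$A(\omega)=1+\sup_{x\ne0}\frac{|h_x-h_0-\rho x|}{|x|^\gamma}.$$
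The function $\Xi(t)=\int_{c_0}^t(\xi-\phi/\pi)$ satisfies $\Xi(c_x)=-(\alpha/\ell)(h_x-h_0-\rho x)$. So every word with $A<\infty$ has a normalized $Y$, given by
$$\log Y(z)=i\phi+\int\frac{\xi(t)-\phi/\pi}{t-z}\,dt=i\phi+\int\frac{\Xi(t)}{(t-z)^2}\,dt.\tag{4.3}$$

**Lemma 4.3.** *All moments of $r_0$, $d_0$ and $A$ are finite, with bounds uniform for $\rho$ in compact subsets of $(0,1)$.*

*Proof.* We work with the stationary tiling. For $\eta\ge1$ put
$$Q(z)=Y(z+\alpha-1)+\frac1{Y(z)}-2\cos\phi,\quad M=|Y(i\eta)|+\frac1{|Y(i\eta)|},\quad\Theta_\eta=\frac{Q(i\eta)-Q(2i\eta)}M.$$
With $e(t)=(i\eta-t)^{-1}-(2i\eta-t)^{-1}$, the Herglotz representation gives
$$Q(i\eta)-Q(2i\eta)=\sum_xr_x\,e(c_x)-\sum_xd_x\,e(c_x-\alpha+1).$$
By (4.2) and Campbell's formula, every bounded function $F$ of the tiling satisfies
$$\hat E[M\Theta_\eta F]=-\hat E\sum_xr_x\,e(c_x)\,(F^x-F),$$
where $F^x$ is the value of $F$ after the flip at $x$.

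Take $F=\bar\Theta_\eta|\Theta_\eta|^{2k-2}/M$. By (3.2), $\Theta_\eta$ is bounded. By (3.3), a flip changes $\Theta_\eta$ and $\log M$ by $O(\eta^{-2})$. Also $\sum_xr_x|e(c_x)|\le M$ by (3.1). Therefore
$$\hat E|\Theta_\eta|^{2k}\le C_k\eta^{-2}\,\hat E(|\Theta_\eta|+\eta^{-2})^{2k-2},$$
and so $\|\Theta_\eta\|_{2k}\le C_k/\eta$.

By (3.2) we have $M\le C(1+|Q(2i\eta)|)$. Hence
$$1+|Q(i\eta)|\le(1+C|\Theta_\eta|)(1+|Q(2i\eta)|).$$
Iterating and using $Q(i\infty)=0$ gives $\|\log(1+|Q(i\eta)|)\|_{2k}\le C_k/\eta$.

At $z=i\eta$, (3.2) also gives $|Y+1/Y-2\cos\phi|\le C(|Q|+1/\eta)$. The only zero of $w+1/w-2\cos\phi$ in the closed upper half-plane is the simple zero $e^{i\phi}$. Thus $|\log w-i\phi|\le C\log(1+|w+1/w-2\cos\phi|)$ there. By stationarity,
$$\|\log Y(t+i\eta)-i\phi\|_{2k}\le C_k/\eta\qquad(t\in\mathbb R,\ \eta\ge1).\tag{4.4}$$

By (3.1) and (3.2), $r_0+d_0\le C\eta M$ for every $\eta\ge1$. So (4.4) shows that $r_0+d_0$ exceeds $C\eta$ with probability at most $C_k\eta^{-2k}$.

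Finally, for $|t|\ge2$,
$$\pi\,\Xi(t)=\operatorname{Im}\int_i^{t+i}(\log Y-i\phi)\,dz+O(\log|t|).$$
Deform the path to three sides of a rectangle of height $|t|$. Then (4.4) gives $\|\Xi(t)\|_{2k}\le C_k\log|t|$. Summing $\hat E|\Xi(t)|^{2k}/|t|^{2k\gamma}$ over integers $t$, with $k$ large, bounds the moments of $A$. ∎

**Lemma 4.4.** *For finitely supported real $w$,*
$$E\Big(\sum_xw_xv_x\Big)^2\le C\sum_{x\ne y}\frac{(w_x-w_y)^2}{(x-y)^2}.$$

*Proof.* By (4.2), $E[v_xv_y]=-E[r_x(v_y(\omega^x)-v_y(\omega))]$. By (3.4) and Lemma 4.3, this is $O((x-y)^{-2})$ for $x\neq y$.

Multiply (3.1) by $\eta$. A flip changes the left-hand sides by $O(1/\eta)$, so letting $\eta\to\infty$ gives $\sum_y(v_y(\omega^x)-v_y(\omega))=0$. Hence $\sum_yE[v_xv_y]=0$. The expectation in the lemma therefore equals $-\frac12\sum_{x,y}(w_x-w_y)^2E[v_xv_y]$. ∎

### 4.3. Coupling Two Words

Fix a large integer $L$. Let each site with $|x|<L^2$ flip up at rate $r_x$ and down at rate $d_x$. Given the letters outside the window, this is a finite Markov chain, and by (4.2) it preserves $\nu$.

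Run two such chains, with heights $h$ and $h'$ and rates $r,d$ and $r',d'$. Couple them so that both flip up at $x$ at rate $\min(r_x,r'_x)$, both flip down at rate $\min(d_x,d'_x)$, and single flips occur at the remaining rates. Let $\mathcal L$ be the generator of the pair, and put
$$D=h-h',\qquad\chi_x=\frac{\mathbf 1\{|x|<L^2\}}{1+x^2/L^2}.$$
For $k\in\mathbb Z$ and a sufficiently large constant $C_0$, define
$$\Gamma_x^k=\mathbf 1\{D_x>k\}\,d_x\Big(1-\exp\Big(-\frac1{C_0}\sum_{y\ne x}\frac{(k-D_y)_+}{(x-y)^2}\Big)\Big).$$

**Lemma 4.5.** *If both words have $A\le L^\gamma$, then*
$$\mathcal L\sum_x\chi_x(D_x-k)_+\le CL^{2\gamma}-\sum_x\chi_x\Gamma^k_x.$$

*Proof.* First let $g\ge h$ be any height functions with $A<\infty$ and $g_x=h_x$. We claim that
$$r_x(g)\ge r_x(h),\qquad d_x(g)\le d_x(h)\exp\Big(-\frac1{C_0}\sum_{y\ne x}\frac{g_y-h_y}{(x-y)^2}\Big).\tag{4.5}$$
If $g-h$ has finite support, then $g$ is reached from $h$ by upward flips away from $x$, and (4.5) follows from (3.4).

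In general, let $g^N$ be the least height function above $h$ that equals $g$ on $[-N,N]$. Since $0<\rho<1$, it differs from $h$ at finitely many sites. It increases to $g$, and the residues converge by dominated convergence in (4.3). This proves (4.5).

Now take $g=\max(h,h'+k)$, which also has $A\le L^\gamma$. The quantity $\mathcal L(D_x-k)_+$, for $|x|<L^2$, equals

- $v_x(h)-v_x(h')$ if $D_x>k$;
- $(r_x-r'_x)_++(d'_x-d_x)_+$ if $D_x=k$;
- $0$ if $D_x<k$.

In each case (4.5) bounds it by $v_x(g)-v_x(h')-\Gamma_x^k$.

It remains to show that $\sum_x\chi_xv_x=O(L^{2\gamma})$ for every word with $A\le L^\gamma$. Put $c_0=0$ and $\eta=\ell L$. By (3.1) and (4.3),
$$\sum_x\frac{r_x}{1+c_x^2/\eta^2}=\eta\sin\phi+O(L^{2\gamma}).$$
Since $|c_x-\ell x|\le CA|x|^\gamma$, replacing $c_x$ by $\ell x$ changes each term by a factor $1+O(L^{2\gamma-1})$. The same estimate with $L^2$ in place of $L$ shows that the sites $|x|\ge L^2$ contribute $O(1)$. So $\sum\chi_xr_x=\eta\sin\phi+O(L^{2\gamma})$. The same holds for $d_x$, and we subtract. ∎

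When both words have ergodic sub-balanced laws of density $\rho$, the hypothesis of Lemma 4.5 fails with probability smaller than any power of $1/L$. The rates have all moments, so the inequality of the lemma then holds in expectation.

*Proof of Theorem 4.1.* Let $\nu,\nu'$ be two such measures. For a sequence $g$ write
$$\langle g\rangle_{x,K}=K^{-1}\sum_y(1-|y-x|/K)_+\,g_y.$$

**Step 1: a stationary coupling with $D\in\{0,1\}$.** Start the coupled chain from independent samples of $\nu$ and $\nu'$, with $D_{L^2}=0$. Whenever both words have $A\le L^\gamma$, we have $|D_x|\le4L^{3\gamma}$ in the window. Sum Lemma 4.5 over $|k|\le5L^{3\gamma}$ and integrate over times in $[0,L]$. The initial expectation of $\sum_{x,k}\chi_x(D_x-k)_+$ is $O(L^{1+6\gamma})$, so
$$\int_0^LE\sum_{x,k}\chi_x\Gamma_x^k\,ds\le CL^{1+6\gamma}=o(L^2).$$

Average the law of the pair of words over these times, and over shifts with weights $\chi_x$. Any limit point as $L\to\infty$ is a stationary coupling of $\nu$ and $\nu'$. If $D_x-D_y\ge2$, the choice $k=D_x-1$ gives $\Gamma_x^k\ge d_x/(C(x-y)^2)$. The law of $d_x$ is fixed, and $d_x>0$ at removable sites. Hence, in the limit, $D_x-D_y\le1$ for every $y$ and every site $x$ that is removable for $\omega$.

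To any site $x$ associate a removable site $x^*$ of $\omega$ as follows. If $\omega_x=1$, move right to the end of that run of ones. If $\omega_x=0$, move left to the start of that run of zeros. In both cases
$$D_{x^*}\ge D_x.\tag{4.6}$$
So $D$ takes at most two adjacent values. Subtract its minimum and pass to an ergodic component. We obtain an ergodic coupling with $D_x\in\{0,1\}$. Put $\delta=ED_0$.

**Step 2: a coupling in which $D$ averages to zero.** Let $w_x=\min(1,(2-\log|x|/\log N)_+)$, with $w_0=1$, and let $W=\sum w_xv_x(\omega')$. By Lemma 4.4, $EW^2=O(1/\log N)$.

Starting from the coupling of Step 1, keep $\omega$ fixed and let $\omega'$ flip up at the rates $w_xr'_x$ for time $\delta/\bar r$. Kill this process at rate $|W|$, after which it stays still.

By (4.2), the generator $\mathcal G$ of the flips satisfies $\int\mathcal GF\,d\nu'=-\int WF\,d\nu'$. Thus $\int(\mathcal G-|W|)F\,d\nu'\le0$ for $F\ge0$. Consequently the law of the surviving process is at most $\nu'$ at all times. The probability of killing is then at most $\delta E|W|/\bar r$. So the final law of $\omega'$ tends to $\nu'$ in total variation as $N\to\infty$.

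Let $J_y$ be the number of flips at $y$. Then $EJ_y\le\delta$. For fixed $x,K$ and large $N$, the difference between $\langle J\rangle_{x,K}$ and the integral of $\langle r'\rangle_{x,K}$ over the time survived is a martingale value of variance at most $\delta/K$. Hence
$$E|\langle J\rangle_{x,K}-\delta|\le\sqrt{\delta/K}+\frac\delta{\bar r}\,E_{\nu'}|\langle r'\rangle_{x,K}-\bar r|+o(1)\qquad(N\to\infty).$$
The new height difference is $D-J$. Passing to a limit point gives a law of $(\omega,\omega',D)$ with marginals $\nu,\nu'$ such that
$$\sup_xE|D_x|\le2,\qquad\varepsilon_K:=\sup_xE|\langle D\rangle_{x,K}|\to0\quad(K\to\infty).$$

**Step 3: the marginals coincide.** Run the coupled chain from this law. Let $\Gamma_x$ be the sum of $\Gamma_x^0$ and the same quantity with the two words exchanged. Lemma 4.5, applied to $D_+$ and $(-D)_+$, gives
$$\int_0^SE\sum_x\chi_x\Gamma_x\,ds\le CL+CSL^{2\gamma}.\tag{4.7}$$

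Suppose $\nu\ne\nu'$. Then some finite pattern has different frequencies under the two measures. By the ergodic theorem there is $\theta>0$ such that, under any coupling,
$$\langle\mathbf 1\{D\ne0\}\rangle_{x,K}\ge\theta\tag{4.8}$$
with probability tending to one as $K\to\infty$.

Call a site $y$ *poor* for a word if $|y^*-y|>M$ or $d_{y^*}<1/M$. Choose $M$ so that poor sites have density less than $\theta/16$ under both measures. With probability tending to one, each word has at most $\theta K/4$ poor sites in $(x-K,x+K)$. Both probability estimates depend only on the marginals.

At time $s$, take $K=\lceil Bs\rceil$, and let $|x|\le L$ and $K\le L$. The drift of $\langle D\rangle_{x,K}$ has expected modulus $O(1/K)$ by Lemma 4.4. Its martingale part has variance $O(s/K)$. Hence
$$E|\langle D\rangle_{x,K}|\le\varepsilon_K+Cs/K+C\sqrt{s/K}.$$
Choose $B$ and then $s_0$ large, independently of $L$. For $s\ge s_0$, with probability at least $1/2$, we have (4.8), the bound on poor sites, and $|\langle D\rangle_{x,K}|\le\theta/2$.

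On this event one sign of $D$, say the positive one, occurs at no fewer than $\theta K/2$ sites of $(x-K,x+K)$. Also $\sum(-D_y)_+\ge\theta K/4$ over that interval. By (4.6), there are at least $\theta K/(8M+4)$ distinct sites $y$ with
$$|y-x|\le2K,\qquad D_y>0,\qquad d_y\ge1/M.$$
Each of them has $\Gamma_y\ge1/(CK)$. Thus $E\sum_{|y-x|\le2K}\Gamma_y\ge1/C$. Summing over $|x|\le L$ gives $E\sum_y\chi_y\Gamma_y\ge L/(Cs)$.

Insert this in (4.7), divide by $L$, and let $L\to\infty$. We get $\log(S/s_0)\le C$ for every $S$, a contradiction. ∎

We write $\nu_\rho$ for the measure of Theorem 4.1. Lemma 6.1 will show that it exists for every $\rho$.

## 5. The Boundary of a Dominant Partition

Let $P_m$ be admissible and let $\kappa$, with word $\omega$, be drawn from $P_m$. Define the random measure
$$\mathcal E_m=du\otimes\delta_{\tau_{\lfloor u\sqrt m\rfloor}\omega}\quad\text{on }\mathbb R\times\Omega.$$
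To prove Theorem 1.1 we may pass to subsequences. By compactness and Skorokhod's theorem, we assume that almost surely $f_\kappa\to f$ uniformly and $\mathcal E_m\to du\otimes\mathcal E_u$ vaguely. The measures $\mathcal E_u$ are shift-invariant.

We first rule out oscillations of the slope on intermediate scales.

**Lemma 5.1.** *For every $U>0$, with $x=\lfloor u\sqrt m\rfloor$,*
$$\lim_{L\to\infty}\limsup_{m\to\infty}E\int_{-U}^U\Big|\frac{h_{x+L}-h_x}L-f'(u)\Big|\,du=0.$$

*Proof.* If the claim fails, it fails along a subsequence with $L\to\infty$ and $L=o(\sqrt m)$. We may assume that the points of $Z_m/\sqrt m$ converge in $[-\infty,\infty]$. Let $Z$ be the finite set of their limits. Put $K=\sqrt L$ and
$$\mathcal Y_m(s)=\frac{Y_\kappa(s\sqrt m+iK)}{\sqrt m},\qquad\mathsf a=\operatorname{Im}\mathcal Y_m,\qquad\mathsf b=\operatorname{Im}\frac{-1}{\mathcal Y_m},\qquad\phi_m=\arg\mathcal Y_m.$$
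Then $\mathsf a\mathsf b=\sin^2\phi_m$ and $\mathsf a/\mathsf b=|\mathcal Y_m|^2$. By (3.5), the integrals of $\mathsf a$ and $\mathsf b$ over a fixed interval are bounded. Since $f_\kappa\to f$, the functions $\phi_m$ converge weakly on $\mathbb R$ to the function $\phi_\infty$ given by
$$\phi_\infty\big(u+(\alpha-1)f(u)\big)=\frac{\pi(1-f'(u))}{1-f'(u)+\alpha f'(u)}.\tag{5.1}$$
We show that the convergence is strong.

Fix $\theta>1$. Let $I,J$ be disjoint compact intervals, with $I$ to the left of $J$, lying in a neighborhood so small that the last factor of (3.6) is eventually at least $1/\theta$ for rescaled contents in that neighborhood. Every point outside $Z$ has such a neighborhood.

For $s\in I$ and $s'\in J$, put $G=\mathsf a(s)\mathsf b(s')$ and $G'=\mathsf a(s')\mathsf b(s)$. Let $F\in[0,1]$ be a Lipschitz function of $\log(G/G')$ that equals $0$ for $G\le\theta G'$ and $1$ for $G\ge\theta^2G'$.

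Expand $G$ by (3.1) as a sum over pairs $(x,y)$ with coefficients $d_xr_y$. Discard the linear term in (3.1), and discard the pairs for which $|c_x-s\sqrt m|$ or $|c_y-s'\sqrt m|$ exceeds $(K\sqrt m)^{1/2}$. By (3.5), this changes $\iint_{I\times J}G$ by $o(1)$. For the remaining pairs, (3.4) and (3.6) give
$$P_m(\kappa)\,d_x(\kappa)\,r_y(\kappa)\le(\theta+o(1))\,P_m(\kappa^{xy})\,r_x(\kappa^{xy})\,d_y(\kappa^{xy}).$$
Passing from $\kappa$ to $\kappa^{xy}$ changes the Poisson kernels by factors $1+O(1/K)$. It changes $F$ by $O(K^{-2})$, since $G/G'=|\mathcal Y_m(s)/\mathcal Y_m(s')|^2$. Summing over $\kappa,x,y$, we obtain $E\iint GF\le\theta E\iint G'F+o(1)$. Hence
$$E\iint_{I\times J}(G-\theta^2G')_+\to0.$$
Since $\min(G,\theta^2G')\le\theta\sqrt{GG'}$, along a further subsequence we have almost surely
$$\int_I\mathsf a\int_J\mathsf b\le\theta\int_I\sin\phi_m\int_J\sin\phi_m+o(1)\tag{5.2}$$
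for all rational choices of $\theta,I,J$ as above.

Fix such an outcome. Take any subsequence along which $\sin\phi_m$ converges weakly, say to $g$, and $\mathcal Y_m$ converges in the upper half-plane, say to $\mathcal Y$. By (3.5) and the expansion before it, $\mathcal Y$ is finite and nonzero. Its boundary argument is $\phi_\infty$ almost everywhere.

The measures $\mathsf a\,ds$ and $\mathsf b\,ds$ converge vaguely. The absolutely continuous parts of their limits have densities $\operatorname{Im}\mathcal Y$ and $\operatorname{Im}(-1/\mathcal Y)$. So (5.2) gives
$$\int_I\operatorname{Im}\mathcal Y\int_J\operatorname{Im}(-1/\mathcal Y)\le\theta\int_Ig\int_Jg.$$
Shrink $I$ and $J$ to a Lebesgue point and let $\theta\to1$. This gives $\sin\phi_\infty\le g$ almost everywhere. As the sine is strictly concave on $[0,\pi]$, it follows that $\phi_m\to\phi_\infty$ in $L^1_{\rm loc}$.

Finally, $K=o(L)$. So the fraction of $[c_x,c_{x+L}]$ covered by 0-tiles differs by $o(1)$ from the average of $\phi_m/\pi$ over the rescaled interval. This fraction is $(1-\rho)/(1-\rho+\alpha\rho)$ with $\rho=(h_{x+L}-h_x)/L$. The changes of variable $u\mapsto u+(\alpha-1)f_\kappa(u)$ are uniformly bi-Lipschitz and converge uniformly. Comparison with (5.1) shows that $(h_{x+L}-h_x)/L\to f'$ in $L^1_{\rm loc}$, a contradiction. ∎

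**Proposition 5.2.** *Almost surely, for almost every $u$, the measure $\nu_{f'(u)}$ exists and equals $\mathcal E_u$. Moreover, for fixed $U$ and $|x-y|\ge2$,*
$$\sum_{|z|\le U\sqrt m}\ \sum_{\kappa\in\Omega_{x+z,y+z}}\big|P_m(\kappa^{x+z,y+z})-\beta_{x+z,y+z}(\kappa)P_m(\kappa)\big|=o(\sqrt m).\tag{5.3}$$

*Proof.* Fix $y\ge x+2$. For each $\kappa$, only $O(m^{1/4})$ sites $z$ have $c_z$ within $m^{1/4}$ of $Z_m$. At all other sites, the last factor of (3.6) for the move from $x+z$ to $y+z$ is $1-o(1)$. Therefore the measure
$$\bar\nu=E\,\frac1{2U}\int_{-U}^U\mathcal E_u\,du$$
is sub-balanced. By Theorem 4.1, almost all its ergodic components are measures $\nu_\rho$. The same then holds, almost surely, for almost every $\mathcal E_u$. By Lemma 5.1, almost every word under $\mathcal E_u$ has density $f'(u)$. This proves the first claim.

Now remove the absolute values in (5.3). The negative summands total $o(\sqrt m)$, by (3.6). The whole sum, divided by $2U\sqrt m$, tends to
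$$\bar\nu(\Omega_{yx})-\int_{\Omega_{xy}}\beta_{xy}\,d\bar\nu,$$
which is zero by (4.2). This proves (5.3) for $x<y$. The case $x>y$ is the inverse move, and follows because $\beta_{xy}$ is bounded above and below. ∎

## 6. Counting the Terms

### 6.1. The Function $\sigma_\alpha$

We use the law of large numbers of Dołęga and Féray [DF, Thm. 1.1]. Under the Jack–Plancherel measure, the diagram with row lengths multiplied by $\sqrt{\alpha/m}$ and column lengths by $1/\sqrt{\alpha m}$ converges in probability to the Logan–Shepp–Vershik–Kerov shape.

In our coordinates this says that at position $2\sqrt{\alpha m}\cos\pi t$, for $0<t<1$, the 0-tiles cover a fraction $t$ of the line. So the limit $f^*$ of $f_\kappa$ is convex, with
$$(f^*)'=\frac{1-t}{1-t+\alpha t},\qquad|du|=\frac{2\pi}{\sqrt\alpha}(1-t+\alpha t)\sin\pi t\,dt,\tag{6.1}$$
and $f^*=u_+$ outside this range.

**Lemma 6.1.** *The measure $\nu_\rho$ exists for all $\rho\in[0,1]$. Its entropy per letter, which we call $\sigma_\alpha(\rho)$, is upper semicontinuous in $\rho$ and satisfies $0<\sigma_\alpha<\mathrm H$ on $(0,1)$.*

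*Proof.* Proposition 5.2, applied to the Jack–Plancherel measure, gives existence for a dense set of $\rho$. If $\rho_k\to\rho\in(0,1)$, any limit point of $\nu_{\rho_k}$ is sub-balanced. By the uniform bounds of Lemma 4.3, almost every word under it has density $\rho$. So $\nu_\rho$ exists and depends continuously on $\rho$. Entropy is upper semicontinuous, and $\sigma_\alpha\le\mathrm H$ handles the endpoints.

By (4.2), the letters $\omega_{-1}\omega_0$ are not determined by the other letters, so $\sigma_\alpha>0$. Equality $\sigma_\alpha(\rho)=\mathrm H(\rho)$ would make the letters independent, which contradicts $A<\infty$. ∎

### 6.2. Conditioning on the Surroundings

The *block* of $\omega$ is $\zeta=\omega_0\cdots\omega_{L-1}$. Its *type* consists of $h_L-h_0$ and the area $\sum_{x=0}^L(h_x-h_0)$.

Two words that agree outside the block and have the same type are joined by moves $\omega\to\omega^{xy}$ inside it. Indeed, if their heights $h,h'$ differ, then $h$ has a removable site where $h>h'$ and an addable site where $h<h'$. These sites are not adjacent, and flipping both brings $h$ closer to $h'$.

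Let $\beta(\omega,\omega')$ be the product of the factors $\beta_{xy}$ along such a chain. It is continuous, and it equals $j_\kappa/j_{\kappa'}$ on the dense set of shifted partitions, so it does not depend on the chain. Put
$$g_L(\omega)=1\Big/\sum_{\omega'}\beta(\omega,\omega').$$
By (4.2), under $\nu_\rho$ this is the conditional probability of the block given its type and the letters outside it.

**Lemma 6.2.** *For every $\rho$ and $\delta>0$, we have $\nu_\rho\{g_L\le e^{-(\sigma_\alpha(\rho)-\delta)L}\}\to1$ as $L\to\infty$.*

*Proof.* We may assume $0<\rho<1$. Write $\omega=(\zeta,o)$, where $o$ is the outside. Call $\zeta$ *good* if $|h_x-h_0-\rho x|\le L^{2\gamma}$ for $0\le x\le L$. Call $o$ *good* if, for all $x>0$,
$$|h_0-h_{-x}-\rho x|\le L^\gamma x^\gamma\quad\text{and}\quad|h_{L+x}-h_L-\rho x|\le L^\gamma x^\gamma.$$
By Lemma 4.3, both are good with probability tending to one.

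For a flip at $0<x<L$, the ratio $r_x(\omega)/d_x(\omega^x)$ depends on $o$ only through the part of the first integral in (4.3) taken outside $[c_0,c_L]$. If $o$ is good, integration by parts bounds this part, at $z=c_x$ and $z=c_x+\alpha-1$, by $CL^\gamma\min(x,L-x)^{\gamma-1}$.

Two good blocks of the same type are joined by single flips, with at most $2L^{2\gamma}$ at each site. Hence, for such blocks $\zeta,\zeta'$ and good $o,o'$,
$$g_L(\zeta,o)\,g_L(\zeta',o')\le e^{CL^{4\gamma}}g_L(\zeta',o)\,g_L(\zeta,o').$$
Sum over good $\zeta'$ of that type. Then integrate over good $o'$ against the joint law of the outside and that type. This gives
$$g_L(\zeta,o)\cdot\nu_\rho\{\text{both parts good, type equal to that of }\zeta\}\le e^{CL^{4\gamma}}\nu_\rho\{\text{block}=\zeta\}.$$
There are $O(L^3)$ types, so the second factor on the left is at least $L^{-4}$ with probability tending to one. Since $4\gamma<1$, the Shannon–McMillan theorem completes the proof. ∎

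### 6.3. Proof of Theorem 1.1

Fix $U$ and $L$. Below, $z$ ranges over the integers with $|z|\le U\sqrt m$, and $B_z=\omega_z\cdots\omega_{z+L-1}$.

**Lower bound.** Apply (5.3) along the finitely many chains of moves inside a block. Except at a set of sites $z$ of expected size $o(\sqrt m)$, every rearrangement $\kappa'$ of $B_z$ of the same type satisfies $P_m(\kappa')\ge\frac12(j_\kappa/j_{\kappa'})P_m(\kappa)$. At these sites
$$P_m(B_z\mid\text{all other letters})\le2g_L(\tau_z\omega).$$

Let $\pi_z$ be the conditional probability of $B_z$ given the earlier blocks $B_{z-L},B_{z-2L},\dots$ in the range. The ratio $\pi_z/P_m(B_z\mid\text{all other letters})$ has expectation at most $1$. So it exceeds $L$ with probability at most $1/L$.

For each residue class of $z$ modulo $L$ we have $P_m(\kappa)\le\prod\pi_z$. Take logarithms and average over the classes. With
$$F_L=\min\Big(1,\ \frac1L\log_+\frac1{2Lg_L}\Big),$$
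this gives
$$-\log P_m(\kappa)\ge\sum_zF_L(\tau_z\omega)-\mathrm{err},\qquad\mathrm{err}\ge0,\quad E\,\mathrm{err}\le(2U/L+o(1))\sqrt m.$$
The function $F_L$ is continuous. By Proposition 5.2, the sum divided by $\sqrt m$ tends to $\int_{-U}^U\nu_{f'(u)}(F_L)\,du$. By Lemma 6.2, $\liminf_L\nu_\rho(F_L)\ge\sigma_\alpha(\rho)$. Let $L\to\infty$, using Fatou's lemma, and then $U\to\infty$. For each $\delta>0$ we obtain
$$-m^{-1/2}\log P_m(\kappa)\ge\int\sigma_\alpha(f')-\delta$$
with probability tending to one.

**Upper bound.** Enumerate the sources that concatenate independent strings of one fixed length, drawn from a positive rational law. Put the fair coin first, and mix the sources with weights $2^{-j}$. Let $\mu_L$ be the resulting law of the first $L$ letters, and let $G_L=-L^{-1}\log\mu_L$. Then $0\le G_L\le2\log2$. By the definition of entropy,
$$\limsup_L\nu_\rho(G_L)\le\sigma_\alpha(\rho)\quad\text{for every }\rho.$$

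The sites where the word of $\kappa$ differs from that of the empty partition satisfy $\sum|x+\frac12|=|\kappa|\le m$. Hence the number $M$ of possible restrictions of the word to $|x|\ge U\sqrt m-L$ satisfies, for any $\theta>0$,
$$\log M\le\theta\sqrt m+\sum_{|x|\ge U\sqrt m-L}e^{-\theta|x+1/2|/\sqrt m}=\big(\theta+2e^{-\theta U}/\theta+o(1)\big)\sqrt m.$$

Let $\mu(\kappa)$ be the average, over the residue classes of $z$ modulo $L$, of $M^{-1}\prod_z\mu_L(B_z)$. Then $\sum_\kappa\mu(\kappa)\le1$. So $P_m(\kappa)\ge\mu(\kappa)/m$ with probability at least $1-1/m$. By the arithmetic–geometric mean inequality,
$$-\log\mu(\kappa)\le\log M+\sum_zG_L(\tau_z\omega).$$
Take $\theta=U^{-1/2}$ and apply Proposition 5.2. Letting $L\to\infty$ and then $U\to\infty$ gives the matching upper bound. ∎

### 6.4. Proof of Theorem 1.2

(i) Let $S=\int\sigma_\alpha(f')$ and $\delta>0$. By Theorem 1.1, the set $\{P_m\ge e^{-(S+\delta)\sqrt m}\}$ has mass $1-o(1)$. It has at most $e^{(S+\delta)\sqrt m}$ elements. Conversely, any set of mass at least $1-\varepsilon$ carries mass $1-\varepsilon-o(1)$ on partitions with $P_m\le e^{-(S-\delta)\sqrt m}$. So it has at least $(1-\varepsilon-o(1))e^{(S-\delta)\sqrt m}$ elements.

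(ii) A set of mass at least $1-\varepsilon$ contains a partition $\kappa$ with $f_\kappa=f+o(1)$. If it is closed under taking subpartitions, it contains all subpartitions of this $\kappa$.

Put $g=\max(u_+,\hat f-\delta)$. Consider the height functions that equal $\lfloor\sqrt m\,g(x/\sqrt m)\rfloor$ at the multiples $x$ of $\lfloor m^{1/4}\rfloor$. For large $m$ they all define subpartitions of $\kappa$. Their number is a product of binomial coefficients, equal to $\exp\big(\sqrt m(\int\mathrm H(g')+o(1))\big)$. Letting $\delta\to0$ proves the lower bound.

For the upper bound, choose $\delta_m\to0$ so that $\|f_\kappa-f\|_\infty\le\delta_m$ with probability $1-o(1)$. Let $\lambda$ be the union of these partitions. Every $\kappa\subseteq\lambda$ has $f_\kappa\le f+\delta_m$.

Let $w$ be $\log(\hat f'/(1-\hat f'))$ clipped to $[-M,M]$. It is nondecreasing, and $dw$ is supported where $f=\hat f$. Put $w_x=w(x/\sqrt m)+\delta x/\sqrt m$, and give $\kappa$ the weight $\exp\sum_xw_x(\omega_x-\mathbf 1\{x\ge0\})$. For $\kappa\subseteq\lambda$ with $|\kappa|\le m$, summation by parts shows that the logarithm of the weight is
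$$-\sum_x(h_x-x_+)(w_x-w_{x-1})\ge-\sqrt m\Big(\int(\hat f-u_+)\,dw+\delta+o(1)\Big).$$
The total weight of all partitions is at most $\prod_{x<0}(1+e^{w_x})\prod_{x\ge0}(1+e^{-w_x})$. So the exponential rate of the number of these $\kappa$ is at most
$$\delta+\int\Big[\log\big(1+e^{-\operatorname{sgn}(u)w-\delta|u|}\big)-w\,(\hat f'-\mathbf 1\{u>0\})\Big]du.$$
The integrand is at most $\log2$ everywhere, and at most $e^{-\delta|u|}+\mathrm H(\hat f')$ for large $|u|$. The latter function is integrable by (6.2) below. As $M\to\infty$, the upper limit of the integrand is at most $\mathrm H(\hat f')$. Let $M\to\infty$ and then $\delta\to0$.

(iii) Every $f\in\mathcal F$ satisfies $\int|u|\,|f'-\mathbf 1\{u>0\}|\,du\le1$. Use the symmetry of $\mathrm H$ and the inequality $\mathrm H(\rho)\le\theta|u|\rho+\log(1+e^{-\theta|u|})$, with $\theta=\pi/\sqrt6$. This gives
$$\int\mathrm H(f')\le\theta+\frac{\pi^2}{6\theta}=\pi\sqrt{2/3},\tag{6.2}$$
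with equality only if $0<f'<1$ almost everywhere. By Lemma 6.1, $\int\sigma_\alpha(f')<\pi\sqrt{2/3}$ for every $f\in\mathcal F$.

If (iii) failed, some sequence of instances would have $m^{-1/2}\log N_\varepsilon\to\pi\sqrt{2/3}$. Pass to a subsequence along which $f_\kappa$ converges in distribution to a random $f$. Choose $c<\pi\sqrt{2/3}$ such that $\int\sigma_\alpha(f')<c$ with probability greater than $1-\varepsilon$. By Theorem 1.1, the set $\{P_m\ge e^{-c\sqrt m}\}$ eventually has mass at least $1-\varepsilon$. This is a contradiction. ∎

### 6.5. Proof of Corollary 1.3

For this series $T_\kappa=(\alpha^2y)^{|\kappa|}/j_\kappa$ whenever $\kappa$ has at most $m$ parts. Since $\sum_{\kappa\vdash k}1/j_\kappa=1/(\alpha^kk!)$, the terms of degree $k$ sum to at most $(\alpha y)^k/k!$, with equality for $k\le m$.

A Poisson variable with mean $m-m^{2/3}$ lies in $[m-2m^{2/3},m]$ with probability tending to one. So the terms of degree greater than $m$ are negligible, and $P_m$ is asymptotically a mixture of Jack–Plancherel measures of sizes $(1-o(1))m$. Hence $f_\kappa\to f^*$ in probability.

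Since $f^*$ is convex, (6.1) and Theorem 1.2 give the two limits. The strict inequalities follow from Lemma 6.1 and (6.2). The last statement is Theorem 1.1 for the Jack–Plancherel measures, which are admissible. ∎

## 7. Conclusions and Open Problems

For a positive semidefinite argument and fixed relative accuracy, the exponential size of the best truncation depends on $p$, $q$, the parameters and the matrix only through the limit shape. The best truncation that is closed under taking subpartitions is described by a single partition. In the example of Corollary 1.3, every truncation keeps at least a fixed power of the number of terms summed in [KE].

For $\alpha=1$, comparison of Proposition 5.2 with [Bu, Lemma 4.4] identifies $\nu_\rho$ as the discrete sine process. The Vershik–Kerov constant is therefore the integral, along the limit shape, of the entropy of that process.

We do not know a closed formula for $\sigma_\alpha$. Our proofs give no rate of convergence, so they do not cover accuracies $\varepsilon$ that decrease quickly with $m$. For indefinite $X$, Theorem 2.1 is not available, and the optimal truncation remains open. It is also open whether the $N_\varepsilon$ dominant terms can be summed for a general $X$ in time $N_\varepsilon e^{o(\sqrt m)}$ times a polynomial in $n$.
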